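\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The best nonlinear feature map for learning from few examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how well a new class can be learned from a fixed number of examples when both the feature map and the kernel classifier may be chosen freely.
For data generated by $d$ independent noisy attributes, we prove that a classifier built on the mean of the examples, in an explicit feature space of dimension $O(d)$, is optimal among all kernel methods in all feature spaces.
At an arbitrarily small cost in accuracy on the new class, it matches their probability of forgetting up to a factor independent of $d$.
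This gives the exact exponential rate of the blessing of dimensionality for kernel methods, also for continuous and Markov dependent attributes, and the exact amount by which they fall short of the Bayes classifier.
\end{abstract}

\maketitle

\section{Introduction}

A trained Artificial Intelligence system can often be taught a new class from a handful of examples.
The usual procedure is to map the data into a feature space and to compare each query with the examples there.
Matching networks~\cite{vinyals} and prototypical networks~\cite{snell} work in this way, and simple classifiers on fixed features perform so well that it has been asked whether a good embedding is all that is needed~\cite{tian}.

One explanation is the \emph{blessing of dimensionality}: in high dimensions, a linear classifier can single out a few points while disturbing only an exponentially small fraction of the remaining data~\cite{gorban}.
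Sutton, Gorban and Tyukin~\cite{sgt} asked whether this effect can be accelerated by a nonlinear map $\phi$ into a space of higher, possibly infinite, dimension.
They studied the classifier which assigns $x$ to the new class when
\begin{equation}\label{eq:sgt}
	(\phi(x)-\mu,\ \mu-c_Z)\geq\theta,
	\qquad
	\mu=\frac1k\sum_{i=1}^k\phi(x_i),
\end{equation}
where $x_1,\dots,x_k$ are the examples and $c_Z$ is a fixed centre for the old classes.
Their estimates relate its success to the localisation and near-orthogonality of the mapped data, and they closed by asking how feature spaces should be designed and assessed.
Other analyses of mean classifiers, such as~\cite{sorscher,luthra}, also express the error through the geometry of a given representation.
Optimal representations are known for certain least squares problems~\cite{johnson}, and there are particular or random families of tasks on which every embedding performs poorly~\cite{bendavid,warmuth,kamath}.
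None of these results says how small the classification error can be made, on given data, by the best feature map together with the best kernel classifier.

In this work we solve that optimisation problem for data generated by $d$ independent attributes with arbitrary positive distributions.
Our main result (Theorem~\ref{thm:main}) is a Neyman--Pearson lemma for kernel methods.
It exhibits one feature space, of dimension $O(d)$, in which a classifier linear in $\mu$ is as good as every kernel machine, nearest neighbour rule or attention rule in every feature space.
The comparison loses an arbitrarily small amount of accuracy on the new class, and a factor independent of $d$ in the probability of forgetting.
We make no assumption on the dimension, regularity, margin or numerical precision of the competing feature map.

The question of~\cite{sgt} therefore has a precise answer in this setting.
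Transforming each attribute nonlinearly can create a blessing of dimensionality where there was none.
Once this has been done optimally, further lifting into larger spaces gains nothing.
The resulting exponential rate (Theorem~\ref{thm:rates}) is the value of a concave programme, and it is attained by~\eqref{eq:sgt} itself (Theorem~\ref{thm:psd}).
It equals the rate of the Bayes classifier when $k=1$, but in general it is smaller: two examples can be worth more to the Bayes classifier than any fixed number of examples to any kernel method (Theorem~\ref{thm:gap}).

The closest results known to us come from information theory.
Han~\cite{han} and Shalaby and Papamarcou~\cite{shalaby} considered parties who observe \emph{disjoint} parts of the data and send short messages.
They showed that the best testing exponent is a relative entropy minimised over distributions with prescribed marginals, and our rate has the same form.
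Their converse arguments do not apply here, because kernel values are real numbers of unlimited precision and depend on \emph{overlapping} pairs of points.
We deal with the first difficulty by a three-party version of the fact that dense semialgebraic relations contain dense rectangles~\cite{alon,chernikov}.
We deal with the second by the corners theorem~\cite{jaber}, whose connection with overlapping observations goes back to Chandra, Furst and Lipton~\cite{cfl}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:abstract} proves the main result.
In Section~\ref{sec:rates} we interpret it in terms of exponential rates.
Section~\ref{sec:families} treats particular families of feature maps, and extends the rates to continuous and to dependent attributes.
Open questions are collected in Section~\ref{sec:conclusion}, and notation in Appendix~\ref{sec:notation}.

\section{The few-shot learning problem}\label{sec:problem}

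A data point is a string $x=(x^1,\dots,x^d)$ whose $j$th attribute lies in an alphabet $\Sigma_j$ of at most $s$ letters.
The raw data may be any injective function of this string, since such a function can be absorbed into the feature map.
An existing classifier $F$ handles the legacy data, which have distribution $P_Z=q_1\otimes\dots\otimes q_d$.

A feature map chosen with knowledge of the new class would leave nothing to learn.
As in~\cite{baxter}, we therefore draw the new class at random, and let the designer know only its law.
The new class is $P_X=p_1\otimes\dots\otimes p_d$, where the $p_j$ are independent random probability vectors on $\Sigma_j$ with arbitrary laws.
The training sample $S=(x_1,\dots,x_k)$ consists of independent draws from $P_X$.
A query $x_0$ is then drawn either from $P_X$ or from $P_Z$, and we write $P$ and $Q$ for the law of $(x_0,S)$ in these two cases.
Thus $P=\bigotimes_jP_j$ and $Q=\bigotimes_jQ_j$, where the \emph{column} $(x_0^j,\dots,x_k^j)\in\Omega_j=\Sigma_j^{k+1}$ has law
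\[
	P_j(a_0,\dots,a_k)=\Ex\prod_{i=0}^kp_j(a_i),
	\qquad
	Q_j(a_0,\dots,a_k)=q_j(a_0)\,\Ex\prod_{i=1}^kp_j(a_i).
\]

\begin{assume}\label{assume:positive}
	There is $\eta>0$ such that $P_j(a)\geq\eta$ and $Q_j(a)\geq\eta$ for all $j$ and all $a\in\Omega_j$.
\end{assume}

This holds, for instance, if each attribute of each data point is replaced by a uniformly random letter with some fixed small probability.

A learning \emph{rule} is a set $E$ of tuples $(x_0,S)$.
The updated classifier returns the new label if $(x_0,S)\in E$, and returns $F(x_0)$ otherwise.
It recognises the new class with probability $P(E)$ and forgets a previous decision with probability $Q(E)$.
These correspond to $p_n$ and $1-p_e$ in~\cite{sgt}.
The following definition describes the rules which meet the query only through its similarities to individual examples.

\begin{definition}[Similarity rules]\label{def:rule}
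	A real function of $(x_0,S)$ is \emph{admissible} if it depends only on $S$, or only on $(x_0,x_i)$ for a single $i$.
	A \emph{head} is a set $\Phi\subset\Real^r$ which is definable in the real exponential field, that is, described by a finite formula built from real constants, arithmetic, $\exp$, inequalities, Boolean connectives and quantifiers over $\Real$.
	A \emph{similarity rule with head $\Phi$} is a set
	\[
		E=\{(x_0,S):(f_1(x_0,S),\dots,f_r(x_0,S))\in\Phi\},
	\]
	where $f_1,\dots,f_r$ are arbitrary admissible functions.
\end{definition}

Let $\phi$ be any map into any Hilbert space, and let $\kappa(x,y)=(\phi(x),\phi(y))$.
Each of the following is a similarity rule whose head depends on neither $\phi$ nor $d$:
\begin{itemize}
	\item the classifier~\eqref{eq:sgt}, with any threshold $\theta=\theta(S)$;
	\item every kernel machine $\sum_i\alpha_i(S)\kappa(x_0,x_i)\geq\theta(S)$, whichever training algorithm produces its coefficients, and also such machines with a fixed number of additional legacy points or centroids;
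	\item nearest neighbour and voting rules, and rules which threshold the distance from $\phi(x_0)$ to the mean, span or convex hull of the mapped examples;
	\item any network of fixed size, with ReLU, sigmoid or softmax units, applied to the values of a fixed number of kernels, with weights depending arbitrarily on $S$.
\end{itemize}
Whitening by the legacy covariance is included, as it may be absorbed into $\phi$.
Retraining against an unbounded store of legacy points is not included.
Some restriction on heads is necessary, because two real numbers can encode $x_0$ and $S$ completely.

\begin{problem}[Optimal few-shot learning in feature space]\label{prob:main}
	Given $p\in(0,1)$, find a feature map and a similarity rule $E$ which make $Q(E)$ as small as possible subject to $P(E)\geq p$.
\end{problem}

Throughout, $k$ is fixed while $d$ may be arbitrarily large.

\section{Abstract theory of similarity rules}\label{sec:abstract}

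The solution is built from the distribution which looks like $P$ to every admissible function, and is otherwise as close to $Q$ as possible.
We apply the word `admissible' in the same way to functions of a single column $a=(a_0,\dots,a_k)$.

\begin{definition}[Pairwise information]\label{def:J}
	Two distributions on $\Omega_j$ are \emph{matched} if they have the same marginal on $(a_1,\dots,a_k)$ and on each pair $(a_0,a_i)$.
	Let $R_j$ minimise the relative entropy $D(\,\cdot\,\|Q_j)$ among distributions matched with $P_j$, and put
	\[
		J_j=D(R_j\|Q_j),\qquad I_j=D(P_j\|Q_j),\qquad J=\sum_{j=1}^dJ_j,\qquad I=\sum_{j=1}^dI_j .
	\]
\end{definition}

For a matrix $w\in\Real^{\Sigma_j\times\Sigma_j}$, define the score
\[
	\lambda_w(a)=\frac1k\sum_{i=1}^kw(a_0,a_i)-\log\sum_{c\in\Sigma_j}q_j(c)\exp\Big(\frac1k\sum_{i=1}^kw(c,a_i)\Big).
\]
The next lemma specialises standard facts about information projections~\cite{csiszar}.

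\begin{lemma}\label{lem:projection}
	Under Assumption~\ref{assume:positive}, $R_j$ is unique and $R_j\geq\eta^{1/\eta}$.
	There is a matrix $w_j$, with entries at most $\eta^{-1}\log(1/\eta)$ in absolute value, such that $\log(R_j/Q_j)=\lambda_{w_j}$.
	Moreover,
	\begin{equation}\label{eq:dual}
		J_j=\Ex_{P_j}\lambda_{w_j}=\max_w\Ex_{P_j}\lambda_w,
		\qquad
		I_j-J_j=D(P_j\|R_j).
	\end{equation}
\end{lemma}
\begin{proof}
	Strict convexity gives uniqueness, so $R_j$ is symmetric in $a_1,\dots,a_k$.
	It is positive, since otherwise the derivative of $D(\,\cdot\,\|Q_j)$ at $R_j$ towards $P_j$ would be $-\infty$.
	By Lagrange multipliers, $\ell=\log(R_j/Q_j)$ is a sum of admissible functions.
	Symmetrising, we obtain $\ell(a)=\frac1k\sum_iw_j(a_0,a_i)-b(a_1,\dots,a_k)$.
	Moving a function of the second argument of $w_j$ into $b$, we may take $w_j(c,c')=\ell(c,c',\dots,c')$.
	Since $R_j$ and $Q_j$ have the same marginal on $(a_1,\dots,a_k)$, the function $b$ is the normalising term of $\lambda_{w_j}$.

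	Each $\lambda_w$ is a sum of admissible functions, and $Q_je^{\lambda_w}$ is a probability distribution.
	Hence $\Ex_{P_j}\lambda_w=\Ex_{R_j}\lambda_w=J_j-D(R_j\|Q_je^{\lambda_w})$, which gives~\eqref{eq:dual}.
	Finally, for every $a$,
	\[
		\eta\log\frac1{R_j(a)}\leq\Ex_{P_j}\log\frac1{R_j}=\Ex_{P_j}\log\frac1{Q_j}-J_j\leq\log\frac1\eta ,
	\]
	and the bounds on $R_j$ and $w_j$ follow.
\end{proof}

\subsection{Solution to the few-shot learning problem}

Let $\phi_*(x)$ be the concatenation of the indicator vectors of the letters $x^1,\dots,x^d$.
It has dimension at most $sd$.
Let $\mu$ be the mean of the $\phi_*(x_i)$, and let $W$ be the block diagonal matrix with blocks $w_j$.
The \emph{mean classifier} with threshold $t$ is $M_t=\{\Lambda\geq t\}$, where
\begin{equation}\label{eq:mean}
	\Lambda(x_0,S)=(\phi_*(x_0),W\mu)-b(S),
	\qquad
	b(S)=\log\Ex_{z\sim P_Z}\,e^{(\phi_*(z),W\mu)}.
\end{equation}
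Equivalently, examples are embedded by $\phi_*$ and queries by $W^\top\phi_*$.
Our estimates involve the function
\[
	\epsilon_C(\delta)=\exp\big(-C(\log(e/\delta))^C\big),\qquad 0<\delta\leq1,
\]
which does not depend on the dimension.

\begin{thm}[Optimality of the mean classifier]\label{thm:main}
	Suppose that Assumption~\ref{assume:positive} holds.
	For every head $\Phi$ there is $C=C(\Phi,k,s,\eta)$ with the following property.
	For every $d$, every similarity rule $E$ with head $\Phi$, and every $0<\delta<P(E)$, there is a threshold $t$ such that
	\begin{equation}\label{eq:main}
		P(M_t)\geq P(E)-\delta
		\qquad\text{and}\qquad
		Q(M_t)\leq\frac{Q(E)}{\epsilon_C(\delta)}.
	\end{equation}
	More precisely, every $t$ satisfies $Q(M_t)\leq e^{-t}$, whereas
	\begin{equation}\label{eq:converse}
		P(E)\geq P(\Lambda>t)+\delta
		\quad\Longrightarrow\quad
		Q(E)\geq\epsilon_C(\delta)\,e^{-t}.
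	\end{equation}
\end{thm}
\begin{proof}
	Let $R=\bigotimes_jR_j$.
	Lemma~\ref{lem:projection} gives $\Lambda=\log(R/Q)$, so $Q(M_t)\leq e^{-t}R(M_t)\leq e^{-t}$.

	Under the hypothesis of~\eqref{eq:converse}, the set $E'=E\cap\{\Lambda\leq t\}$ satisfies $P(E')\geq\delta$.
	As $\Lambda-t$ is a sum of $k+1$ admissible functions, $E'$ is a similarity rule whose head depends only on $\Phi$ and $k$.
	Theorem~\ref{thm:transfer} below, with $\eta^{1/\eta}$ in place of $\eta$, gives $R(E')\geq\epsilon_C(\delta)$.
	Since $Q\geq e^{-t}R$ on $E'$, this proves~\eqref{eq:converse}.

	Now let $t$ be the largest value of $\Lambda$ for which $P(\Lambda\geq t)\geq P(E)-\delta$.
	Then $P(\Lambda>t)<P(E)-\delta$, and~\eqref{eq:main} follows from the two preceding bounds.
\end{proof}

\subsection{Similarity rules cannot separate matched distributions}

It remains to justify the passage from $P$ to $R$.
These two distributions are typically almost mutually singular when $d$ is large.
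We show that a similarity rule which is likely under one of them is nevertheless not negligible under the other.

We use two published results.
\begin{itemize}
	\item \emph{O-minimality}~\cite{wilkie,dries}.
	If $\Phi\subset\Real\times\Real^{r-1}$ is definable in the real exponential field, there is $L$ such that every fibre $\Phi_y=\{t:(t,y)\in\Phi\}$ has at most $L$ connected components.
	\item \emph{The corners theorem}, with the bound of Jaber, Liu, Lovett, Ostuni and Sawhney~\cite{jaber}.
	There are absolute constants $c_0,C_0>0$ such that every subset of $\F_2^m\times\F_2^m$ with density greater than $C_0\exp(-c_0m^{c_0})$ contains a corner $(u,v),(u+h,v),(u,v+h)$ with $h\neq0$.
\end{itemize}
We also use \emph{averaging}: if an event has probability at least $\delta$, then its conditional probability given any random variable is at least $\delta/2$ with probability at least $\delta/2$.
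Finite products and compositions of the functions $\epsilon_C$ and $\delta\mapsto(\delta/2)^C$ are bounded below by another function $\epsilon_{C'}$, so we allow $C$ to change from line to line.

A function on a finite product $U_1\times U_2\times U_3$ has \emph{type $i$} if it does not depend on the $i$th coordinate.
A \emph{cylinder intersection} is a set $A_1\cap A_2\cap A_3$ in which the indicator of $A_i$ has type $i$.
The first lemma eliminates the real numbers from a rule.
As in~\cite{alon,chernikov}, the idea is to describe a cell by a few randomly sampled parameters.

\begin{lemma}\label{lem:cylinder}
	For each head $\Phi\subset\Real^r$ there is $C$ with the following property.
	Let $\nu$ be the uniform distribution on $U_1\times U_2\times U_3$, and let $E=\{(f_1,\dots,f_r)\in\Phi\}$, where each $f_l$ has type $1$, $2$ or $3$.
	If $G\subset E$ and $\nu(G)\geq\delta$, then there is a cylinder intersection $A\subset E$ with $\nu(A\cap G)\geq(\delta/2)^C$.
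\end{lemma}
\begin{proof}
	Assign one type to each $f_l$; there are finitely many possible assignments.
	Let $r_i$ be the number of functions assigned type $i$.
	We argue for all heads simultaneously, by induction on $(r_1,r_2)$ in lexicographic order.
	If $r_1=r_2=0$, take $A=E$.

	Otherwise, let $i\in\{1,2\}$ be least with $r_i>0$, and suppose that $f_1$ has type $i$.
	Write points as $(u,v)$, where $u\in U_i$ and $v$ comprises the other two coordinates, so that $f_1=f_1(v)$.
	Put $g=(f_2,\dots,f_r)$.
	List the components of $\Phi_y$ from left to right as $H_1(y),\dots,H_L(y)$, padding the list with empty sets.
	Each relation $t\in H_l(y)$ is definable.
	For $(u,v)\in G$, let $H(u,v)$ be the component of $\Phi_{g(u,v)}$ containing $f_1(v)$.

	Of any three intervals with a common point, one contains the intersection of the other two.
	Indeed, their parts to the left of that point are nested, as are their parts to the right.
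	Select an interval with smallest left part and an interval with smallest right part; an unselected interval contains their intersection.

	Draw $u,u',u''$ and $v$ independently and uniformly.
	By Jensen's inequality and symmetry, with probability at least $\delta^3/3$ we have
	\[
		(u,v),(u',v),(u'',v)\in G
		\qquad\text{and}\qquad
		H(u',v)\cap H(u'',v)\subset H(u,v).
	\]
	We can therefore fix $u',u''$ and indices $l',l''$ such that this event holds, with $H(u',v)$ and $H(u'',v)$ being the components numbered $l'$ and $l''$, on a set $G'\subset G$ of pairs $(u,v)$ with $\nu(G')\geq\delta^3/(3L^2)$.
	Define
	\[
		T(v)=H_{l'}(g(u',v))\cap H_{l''}(g(u'',v)),
		\quad
		B=\{f_1(v)\in T(v)\},
		\quad
		E'=\{T(v)\subset\Phi_{g(u,v)}\}.
	\]
	Then $G'\subset B\cap E'\subset E$, and the indicator of $B$ has type $i$.

	The set $E'$ is given by a definable condition on $g(u,v)$, $g(u',v)$ and $g(u'',v)$, one of $L^2$ conditions determined by $\Phi$.
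	Substituting a constant for $u$ preserves the type of a function.
	It leaves functions of type $i$ unchanged, so these need not be listed again.
	Thus $E'$ is described by $r_i-1$ functions of type $i$, none of smaller type, and finitely many of larger type.
	The induction hypothesis for $G'\subset E'$ provides a cylinder intersection $A'\subset E'$ with $\nu(A'\cap G')\geq(\delta^3/(6L^2))^{C'}$.
	Take $A=A'\cap B$.
\end{proof}

The second lemma treats the simplest pair of matched distributions.
For $\rho\in[-1,1]$, let $\nu_\rho(a,b,c)=\frac18(1+\rho(-1)^{a+b+c})$ on $\F_2^3$.
We regard its $n$th power $\nu_\rho^n$ as a distribution on $\F_2^n\times\F_2^n\times\F_2^n$.

\begin{lemma}\label{lem:corners}
	There is an absolute constant $C$ such that, for every $n$, each cylinder intersection $A$ with $\nu_0^n(A)\geq\delta$ satisfies $\nu_{1/2}^n(A)\geq\epsilon_C(\delta)$.
\end{lemma}
\begin{proof}
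	We first prove that
	\begin{equation}\label{eq:plane}
		\nu_{-1}^n(A)\geq\delta\quad\Longrightarrow\quad\nu_0^n(A)\geq\epsilon_C(\delta).
	\end{equation}
	Let $\mathbf 1=(1,\dots,1)$.
	The hypothesis says that $G=\{(u,v):(u,v,u+v+\mathbf 1)\in A\}$ has density at least $\delta$.
	Let $\gamma$ be the probability that $(u,v),(u+h,v),(u,v+h)\in G$ for independent uniform $u,v,h$.

	We bound $\gamma$ by the usual Varnavides argument.
	The corners theorem gives $m\leq C(\log(e/\delta))^C$ such that every subset of $\F_2^m\times\F_2^m$ of density at least $\delta/2$ contains a corner.
	Choose a linear map $T:\F_2^m\to\F_2^n$ and points $u_0,v_0\in\F_2^n$ independently and uniformly.
	By averaging, the set $\{(u,v):(u_0+Tu,v_0+Tv)\in G\}$ contains a corner with probability at least $\delta/2$.
	Each of the at most $8^m$ possible corners lies in this set with probability $\gamma$, because $(u_0+Tu,v_0+Tv,Th)$ is uniform when $h\neq0$.
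	Hence $\gamma\geq8^{-m}\delta/2$.

	For uniform $(u,v,z)$, put $h=u+v+z+\mathbf 1$.
	With probability $\gamma$, the points $(u,v,z+h)$, $(u+h,v,z)$ and $(u,v+h,z)$ all lie in $A$.
	Since $A$ is a cylinder intersection, it then contains $(u,v,z)$.
	This proves~\eqref{eq:plane}.

	Now write $\nu_0=\frac12\nu_1+\frac12\nu_{-1}$ and $\nu_{1/2}=\frac12\nu_1+\frac12\nu_0$.
	In both product distributions, condition on which of the $n$ coordinates are drawn from $\nu_1$, and on their values.
	This information has the same law in both cases, and $A$ restricts to a cylinder intersection on the remaining coordinates.
	The lemma follows from~\eqref{eq:plane} by averaging.
\end{proof}

We reach the general case by a bounded number of small steps.
Each uses one of the basic moves familiar from the study of contingency tables~\cite{diaconis}, applied to all attributes at once.

\begin{thm}[Transfer between matched distributions]\label{thm:transfer}
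	For $1\leq j\leq d$, let $P_j$ and $R_j$ be any matched distributions on $\Omega_j$, both bounded below by $\eta>0$, and let $P$ and $R$ be their products.
	For each head $\Phi$ there is $C=C(\Phi,k,s,\eta)$ such that every similarity rule $E$ with head $\Phi$ satisfies
	\[
		P(E)\geq\delta\quad\Longrightarrow\quad R(E)\geq\epsilon_C(\delta).
	\]
\end{thm}
\begin{proof}
	If $k=1$ then $P=R$, so let $k\geq2$.
	Choose $1\leq i<i'\leq k$, an ordered pair of distinct letters in each of the positions $0,i,i'$, and one letter in every other position.
	This identifies eight columns with $\F_2^3$.
	We call the signed measure $\nu_{1/2}-\nu_0$ on these columns a \emph{move}.
	Reversing one of the pairs changes the sign of the move.

	We claim that $R_j-P_j$ is a linear combination of moves.
	Let $h$ be a function on $\Omega_j$ whose integral against every move vanishes.
	Fix a letter $o$, and let $a^U$ denote $a$ with its entries outside $U$ replaced by $o$.
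	Inclusion--exclusion gives
	\[
		h=\sum_{U\subset\{0,\dots,k\}}h_U,
		\qquad
		h_U(a)=\sum_{V\subset U}(-1)^{|U\setminus V|}h(a^V).
	\]
	If $U$ contains $0$ and two other indices $i,i'$, group the terms of $h_U$ according to $V\setminus\{0,i,i'\}$.
	Each group either cancels, because one of $a_0,a_i,a_{i'}$ equals $o$, or is a multiple of the integral of $h$ against a move.
	Thus $h_U=0$.
	All other $h_U$ are admissible, so $h$ has the same mean under $P_j$ and $R_j$.
	The claim follows by duality.

	Regard every alphabet as a subset of $\{1,\dots,s\}$, and list all moves as $\sigma_1,\dots,\sigma_M$.
	By finite dimensionality there is $B=B(k,s)$ such that
	\[
		R_j-P_j=\sum_{m=1}^Mc_{jm}\sigma_m,\qquad0\leq c_{jm}\leq B,
	\]
	where $c_{jm}=0$ unless $\sigma_m$ is carried by $\Omega_j$.
	Perform $N=\lceil2MB/\eta\rceil$ rounds of $M$ steps, adding $c_{jm}\sigma_m/N$ to the $j$th distribution at step $m$ of each round, for all $j$ simultaneously.
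	This leads from $P$ to $R$.
	Completed rounds end on the segment between $P_j$ and $R_j$, so all intermediate distributions are bounded below by $\eta/2$.
	As $NM$ does not depend on $d$, it suffices to prove the assertion for a single step.

	Such a step replaces distributions $T_j$ by $T_j+\beta_j\sigma$, where $\sigma$ is a move in positions $0,i,i'$ and $0\leq\beta_j\leq\eta/2$.
	There are probability distributions $T_j'$ with
	\[
		T_j=(1-\beta_j)T_j'+\beta_j\nu_0,
		\qquad
		T_j+\beta_j\sigma=(1-\beta_j)T_j'+\beta_j\nu_{1/2}.
	\]
	Condition on which columns are drawn from the $T_j'$, and on their values.
	This information has the same law before and after the step.
	If $n$ columns remain, then $x_0,x_i,x_{i'}$ are described by three vectors in $\F_2^n$, and every other example is fixed.
	The three vectors have law $\nu_0^n$ before the step and $\nu_{1/2}^n$ after it.

	No admissible function depends on all of $x_0,x_i,x_{i'}$, so Lemma~\ref{lem:cylinder} applies to the restriction of $E$.
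	Whenever this restriction has $\nu_0^n$-measure at least $\delta/2$, it contains a cylinder intersection of measure at least $(\delta/4)^C$.
	By Lemma~\ref{lem:corners}, its $\nu_{1/2}^n$-measure is then at least $\epsilon_C(\delta)$.
	Averaging completes the step.
\end{proof}

\section{Interpretation in terms of exponential rates}\label{sec:rates}

We can now quantify the blessing of dimensionality.
We consider both the asymmetric criterion of Problem~\ref{prob:main} and the sum of the two error probabilities.
A \emph{rule linear in the mean} is one of the form $(\phi_*(x_0),W'\mu)\geq\theta(S)$ with $W'$ block diagonal.

\begin{thm}[Exact rates]\label{thm:rates}
	Suppose that Assumption~\ref{assume:positive} holds, and fix $p\in(0,1)$ and a head $\Phi$.
	There is $C=C(\Phi,k,s,\eta,p)$ for which the following hold.
	\begin{enumerate}
		\item[(i)] Every similarity rule with head $\Phi$ and $P(E)\geq p$ has $Q(E)\geq e^{-J-C\sqrt d}$.
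		Some $M_t$ has $P(M_t)\geq p$ and $Q(M_t)\leq e^{-J+C\sqrt d}$.
		\item[(ii)] Among all rules with $P(E)\geq p$, the least value of $Q(E)$ lies between $e^{-I-C\sqrt d}$ and $e^{-I+C\sqrt d}$.
		\item[(iii)] Suppose that the attributes are identically distributed, and let
		\[
			\Gamma=\min\big\{\max\{D(P'\|P_1),D(Q'\|Q_1)\}:P'\text{ and }Q'\text{ are matched}\big\}.
		\]
		Every similarity rule with head $\Phi$ has $1-P(E)+Q(E)\geq e^{-d\Gamma-o(d)}$, and rules linear in the mean attain $e^{-d\Gamma+o(d)}$.
	\end{enumerate}
\end{thm}
\begin{proof}
	Under $P$, the score $\Lambda$ is a sum of $d$ independent, uniformly bounded variables, with total mean $J$.
	Part (i) follows from Chebyshev's inequality and Theorem~\ref{thm:main}, with $t=J\pm C\sqrt d$ and $\delta=p/2$.
	Part (ii) is Stein's lemma.
	It follows from the same argument with $\log(P/Q)$ in place of $\Lambda$ and $P$ in place of $R$, in which case no transfer is needed.

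	For (iii), let $\alpha>\Gamma$, and choose matched $P',Q'$ for which both relative entropies are less than $\alpha$.
	Mixing both with a little of the uniform distribution, we may assume that they are positive.
	By Theorem~\ref{thm:transfer}, either the complement of $E$ has $(P')^d$-measure at least $1/2$, or $(Q')^d(E)$ is bounded below independently of $d$.
	The lower bound in (ii), which holds for any pair of positive product distributions, shows that one of the two errors is at least $e^{-d\alpha-O(\sqrt d)}$.

	Conversely, let $0\leq\alpha<\Gamma$.
	Map each distribution on $\Omega_1$ to its list of marginals from Definition~\ref{def:J}.
	The sets $\{D(\,\cdot\,\|P_1)\leq\alpha\}$ and $\{D(\,\cdot\,\|Q_1)\leq\alpha\}$ have disjoint compact convex images.
	Hence some sum $g$ of admissible functions has positive mean on the first set and negative mean on the second.
	Both sets are invariant under permutations of the examples, so we may symmetrise $g$.
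	The rule which accepts when the sum of $g$ over the columns is nonnegative is then linear in the mean.
	It errs only if the empirical distribution of the columns has relative entropy greater than $\alpha$ with respect to the true one.
	By the method of types~\cite[Chapter~11]{cover}, this has probability at most $(d+1)^{|\Omega_1|}e^{-d\alpha}$.
\end{proof}

The conditional law of $x_0^j$ given $S$ depends only on the $j$th block of $\mu$.
Thus $\log(P/Q)=(\phi_*(x_0),\Psi(\mu))$ for a map $\Psi$ which acts block by block and is usually nonlinear.
Anticipating Theorem~\ref{thm:psd}, we obtain the following comparison.
\begin{center}
	\begin{tabular}{c|c|c}
		Classifiers allowed & Least probability of forgetting & Attained using\\
		\hline
		All & $e^{-I+O(\sqrt d)}$ & $(\phi_*(x_0),\Psi(\mu))$\\
		Similarity rules, any feature map & $e^{-J+O(\sqrt d)}$ & $(\phi_*(x_0),W\mu)$\\
		Classifier~\eqref{eq:sgt}, any feature map & $e^{-J+O(\sqrt d)}$ & Theorem~\ref{thm:psd}
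	\end{tabular}
\end{center}

The loss $I-J=D(P\|R)$ measures the information about the query which appears only when several examples are read together.
Quantities of this kind are used to measure higher order interactions~\cite{amari,schneidman}.
By Lemma~\ref{lem:projection}, the loss vanishes exactly when each $\log(P_j/Q_j)$ has the form $\lambda_w$, as it always does for $k=1$.
Otherwise it can be recovered by a nonlinearity applied \emph{after} the examples are averaged, but not by one applied before.

These results also address the questions of design and assessment raised in~\cite{sgt}.
The objective in~\eqref{eq:dual} is concave in $w$, and is the limit, for many negative samples, of the contrastive objective of~\cite{oord} applied to class means.
Its maximiser supplies the optimal classifier, and its maximum is the best rate which any feature space can offer.

\section{Consequences for families of feature maps}\label{sec:families}

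\subsection{Positive definite kernels}

The matrix $W$ need not be symmetric or positive semidefinite.
Requiring a single feature map into a Hilbert space, as in~\eqref{eq:sgt}, does not change the rate.

\begin{thm}[A single feature map suffices]\label{thm:psd}
	Under Assumption~\ref{assume:positive}, for each $p\in(0,1)$ there are a feature map $\phi$ and a threshold $\theta(S)$ such that the rule~\eqref{eq:sgt} with $c_Z=0$ has $P(E)\geq p$ and $Q(E)\leq e^{-J+C\sqrt d}$, where $C=C(k,s,\eta,p)$.
\end{thm}
\begin{proof}
	Let $A(x,y)=(\phi_*(x),W\phi_*(y))$ and
	\[
		\kappa(x,y)=\min\{A(x,y),A(y,x)\}+N\,1_{\{x=y\}}.
	\]
	For large $N$ this symmetric matrix is positive definite, so it is the kernel of a feature map.
	If $P_Z(x_i)\leq e^{-t}$ for all $i$, choose $\theta(S)$ so that~\eqref{eq:sgt} reads $\frac1k\sum_i\kappa(x_0,x_i)-b(S)\geq t$.
	Otherwise choose it so large that nothing is accepted.
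	An accepted query either equals an example or satisfies $\Lambda\geq t$, so $Q(E)\leq(k+1)e^{-t}$.

	On the other hand,
	\[
		\frac1k\sum_i\kappa(x_0,x_i)-b(S)\geq\Lambda-\max_i|A(x_0,x_i)-A(x_i,x_0)|.
	\]
	Under $P$, each difference on the right has mean zero by exchangeability.
	Also $-\log P_Z(x_i)$ has mean at least $I\geq J$, since $P(x_0\mid S)\leq1$.
	These variables, like $\Lambda$, are sums of $d$ independent bounded terms.
	Chebyshev's inequality therefore gives $P(E)\geq p$ for $t=J-C\sqrt d$.
\end{proof}

The large diagonal term makes distinct points nearly orthogonal, and we make no claim about the margin of this classifier.

\subsection{Polynomial and Gaussian kernels}

Nonlinear features can certainly help.
Suppose that every $\Sigma_j=\{-1,0,1\}$, and that all $p_j$ and $q_j$ are invariant under a change of sign.
Given $S$, the query is then symmetrically distributed under both $P$ and $Q$.
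A halfspace in the original variables has conditional probability at most $1/2$ under both, or at least $1/2$ under both, so $Q(E)\geq P(E)-1/2$ in every dimension.
However, $J_j>0$ whenever $p_j$ is not deterministic, since $a_0$ and $a_1$ are then dependent under $R_j$.
For identically distributed attributes, forgetting thus becomes exponentially unlikely in feature space.

For binary data, in contrast, no polynomial, Gaussian or other kernel provides any acceleration.

\begin{thm}[Binary attributes]\label{thm:binary}
	Suppose that Assumption~\ref{assume:positive} holds, that every $\Sigma_j=\{0,1\}$, and that no $p_j$ is deterministic.
	Then the optimal rule $M_t$ of Theorem~\ref{thm:main} is the classifier~\eqref{eq:sgt} for a linear feature map and suitable $c_Z$ and $\theta(S)$.
\end{thm}
\begin{proof}
	Up to a function of $c'$, we have $w_j(c,c')=\beta_jcc'+\alpha_jc$.
	Let $\bar a=\frac1k\sum_{i\geq1}a_i$.
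	The probability $R_j(a_0=1\mid a_1,\dots,a_k)$ is an increasing function of $\beta_j\bar a$.
	The covariance of $a_0$ and $\bar a$ is the same under $R_j$ as under $P_j$, where it equals $\operatorname{Var}p_j(1)>0$.
	Hence $\beta_j>0$.
	Take $\phi(x)=(\beta_j^{1/2}x^j)_j$ and $c_Z=(-\alpha_j\beta_j^{-1/2})_j$, and absorb the terms depending only on $S$ into $\theta(S)$.
\end{proof}

For continuous data we work to first order.
The \emph{optimal rate} is the supremum of $\limsup_d-\frac1d\log Q(E_d)$ over all heads and all sequences of measurable similarity rules with that head and $P(E_d)\geq p$.
Once again, the products of distinct coordinates supplied by polynomial and Gaussian kernels are unnecessary.

\begin{thm}[Continuous attributes]\label{thm:continuous}
	Suppose that the attributes are independent and identically distributed with values in $[0,1]$, and that $P_1,Q_1$ have positive continuous densities on $[0,1]^{k+1}$.
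	Let $J^{[s]}$ be the pairwise information of one attribute after $[0,1]$ is divided into $s$ equal bins.
	For every $p\in(0,1)$ the optimal rate is $\sup_sJ^{[s]}$.
	It is approached by mean classifiers whose features each depend on one coordinate.
\end{thm}
\begin{proof}
	Each $J^{[s]}$ is attained by applying Theorem~\ref{thm:rates}(i) to the binned data.
	For the converse, identify distributions with their densities, and let $\bar P,\bar Q$ be the averages of $P_1,Q_1$ over products of bins.
	Given $\zeta\in(0,1)$, uniform continuity and positivity give, for large $s$,
	\[
		H=P_1-(1-\zeta)\bar P\geq0,
		\qquad
		Q'=H+(1-\zeta)\bar Q\leq e^{B\zeta}Q_1,
	\]
	where $B$ does not depend on $\zeta$.
	Under both $P$ and $(Q')^d$, condition on which columns come from the common component $H$, on their values, and on the positions of all other entries within their bins.
	What remains is a binned problem with at most $d$ attributes, and $E_d$ restricts to a similarity rule with the same head.
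	Averaging and Theorem~\ref{thm:rates}(i) yield
	\[
		Q(E_d)\geq e^{-B\zeta d}(Q')^d(E_d)\geq\tfrac p2\exp\big(-d(J^{[s]}+B\zeta)-C\sqrt d\big).
	\]
	Let $d\to\infty$ and then $\zeta\to0$.
\end{proof}

\subsection{Convolutional feature maps}

When nearby attributes are dependent, features of short patches take the place of features of single attributes.

\begin{thm}[Markov dependent attributes]\label{thm:markov}
	Suppose that $p_1,p_2,\dots$ is a stationary Markov chain with positive transition probabilities on a finite set of positive probability vectors on a finite alphabet.
	Let legacy points come from an independent class of the same kind.
	Let $J^{(L)}$ be the pairwise information of $L$ consecutive attributes, regarded as a single attribute.
	For every $p\in(0,1)$ the optimal rate is $\bar J=\limsup_LJ^{(L)}/L$.
	It is approached by mean classifiers whose features are indicators of patches of bounded length.
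\end{thm}
\begin{proof}
	Under $Q$ the columns form a hidden Markov chain with positive transition and emission probabilities.
	Hence there is $B$ such that all strings $u,v$ of columns satisfy
	\begin{equation}\label{eq:mixing}
		e^{-B}\leq\frac{Q(uv)}{Q(u)Q(v)}\leq e^B,
		\qquad
		Q(u)\geq e^{-B|u|}.
	\end{equation}
	Divide the positions into $\lfloor d/L\rfloor$ windows of length $L$ and a remainder.
	Let $\Lambda$ be the sum over the windows of the optimal scores from Lemma~\ref{lem:projection}.
	Then $\Ex_Qe^\Lambda\leq e^{Bd/L}$ by~\eqref{eq:mixing}, while $\Lambda/d\to J^{(L)}/L$ under $P$ by the ergodic theorem.
	Thresholding $\Lambda$ gives a rate of at least $(J^{(L)}-B)/L$.

	For the converse, realise the chain so that each step is, independently with some probability $c>0$, a \emph{renewal}: a fresh draw from the stationary law.
	The \emph{core} of a window runs from its first renewal up to, but not including, its last.
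	It is empty if there are fewer than two renewals.
	Condition on the first and last renewal in each window, and on all columns outside the cores.
	The renewals inside a core remain unconditioned, so under $P$ the cores are independent stationary segments.

	The expected number of positions outside the cores is at most $2d/(cL)+L$.
	By averaging and Markov's inequality, we may fix a conditioning for which this number is $O(d/L+L)$ and $E_d$ has conditional probability at least $p/2$.
	Apply Theorem~\ref{thm:rates}(i) with the nonempty cores, of lengths $l_1,l_2,\dots\leq L$, as the attributes.
	Reassembling the string by~\eqref{eq:mixing} gives
	\[
		-\log Q(E_d)\leq\sum_mJ^{(l_m)}+O(d/L)+O_L(\sqrt d).
	\]
	For each $\zeta>0$ there is $C_\zeta$ with $J^{(l)}\leq(\bar J+\zeta)l+C_\zeta$ for all $l$.
	Divide by $d$, and let $d\to\infty$, $L\to\infty$ and $\zeta\to0$ in turn.
\end{proof}

\subsection{Neural network feature maps}

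Definition~\ref{def:rule} allows embeddings computed by networks of any size and trained on unlimited data.
The last result shows that such an embedding need not be all that is required, and that supplying further examples need not compensate.
For identically distributed attributes, write $I_1(k)$ and $J_1(k)$ for the rates in Theorem~\ref{thm:rates} when there are $k$ examples.

\begin{thm}[No embedding need suffice]\label{thm:gap}
	For every $\alpha>0$ there is a law for the attributes, satisfying Assumption~\ref{assume:positive} for each $k$, such that
	\[
		I_1(2)\geq1/\alpha
		\qquad\text{and}\qquad
		J_1(k)\leq\alpha\quad\text{for every }k.
	\]
\end{thm}
\begin{proof}
	Let $n\geq5$ be prime, let the alphabet be the plane $\F_n^2$, let $q_1$ be uniform, and put $\tau=4/(n+5)$.
	With probability $1-\tau$, let $p_1$ be uniform on a uniformly random line.
	With probability $\tau$, let it be the equal mixture of $q_1$ and the point mass at a uniformly random point $v$.
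	For $i\geq1$, the probability that $a_0=a_i$ is
	\[
		\frac1{n^2}+\Big(1-\frac1{n^2}\Big)\Big(\frac{1-\tau}{n+1}+\frac\tau4\Big)
		=\frac1{n^2}+\Big(1-\frac1{n^2}\Big)\frac\tau2 .
	\]

	Define $R'$ by drawing $p_1$ and $a_1,\dots,a_k$ as before, taking $a_0$ uniform and independent in the first case, and $a_0=v$ in the second.
	The probability that $a_0=a_i$ is unchanged.
	Both laws of $(a_0,a_i)$ are invariant under the affine group, which is doubly transitive, so they coincide.
	Thus $R'$ is matched with $P_1$.
	Since $a_0$ and the examples are independent given $p_1$, convexity of relative entropy gives
	\[
		D(R'\|Q_1)\leq\Ex\,D\big(R'(a_0\in\cdot\mid p_1)\,\|\,q_1\big)=2\tau\log n
		\qquad\text{for every }k.
	\]

	For $k=2$, the points $a_0,a_1,a_2$ lie on a common line with probability at least $1-\tau$ under $P_1$, and at most $1/n+1/n^2+\tau/2\leq4/n$ under $Q_1$.
	Hence $D(P_1\|Q_1)\geq(1-\tau)\log(n/4)-\log2$.
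	Choose $n$ so that this exceeds $1/\alpha$ and $2\tau\log n\leq\alpha$.

	Finally, replace each letter independently by a uniform one with a small probability.
	This ensures Assumption~\ref{assume:positive}, and by continuity keeps $I_1(2)\geq1/\alpha$.
	Applying the same noise to $R'$ preserves the matching and cannot increase its relative entropy.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For data with many independent attributes, the search over all feature maps and all kernel classifiers reduces to one small concave programme for each attribute.
Its solution is a mean classifier, its value is the exponent in the blessing of dimensionality, and its distance from the Bayes exponent is the information carried only by several examples jointly.

Three limitations remain.
The constant in Theorem~\ref{thm:main} grows very quickly with $k$, $s$, $1/\eta$ and the complexity of the head, so the result is informative only when $d$ is large compared with these; we do not know the correct dependence.
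We have not treated attributes with long-range dependence.
We also do not know the optimal rate when a single positive definite kernel is required to achieve a normalised margin which is only polynomially small in $d$.

\appendix

\section{Notation}\label{sec:notation}
\begin{itemize}
	\item $d$ is the number of attributes, $s$ bounds the size of their alphabets, and $k$ is the number of examples;
	\item $x_0$ is the query, $S=(x_1,\dots,x_k)$ is the training sample, and $x_i^j$ is attribute $j$ of $x_i$;
	\item $P$ and $Q$ are the laws of $(x_0,S)$ for a query from the new class and from the legacy data;
	\item $D(R\|Q)=\sum_aR(a)\log(R(a)/Q(a))$, and all logarithms are natural;
	\item $(\cdot,\cdot)$ is the inner product, and $\F_n$ is the field with $n$ elements;
	\item $\epsilon_C(\delta)=\exp(-C(\log(e/\delta))^C)$, and no constant $B$ or $C$ depends on $d$.
\end{itemize}

\end{document}
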